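# From multilayer networks to signatures: Exact minimax risk of layer-specific community detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering the communities of one layer of a multilayer degree-corrected stochastic blockmodel, when memberships differ between layers and entire communities may have almost no edges. Shen and Wang (2026) bound the misclustering rate by $C\{\bar q_l+(\log n)^{-2}\}$, where $\bar q_l$ is the average membership mismatch, and prove exact recovery under further structural conditions. We determine the minimax risk together with its leading constant. Up to a term exponentially small in the degree, it equals the value of an explicit packing linear program, and a randomized vote attains it in polynomial time. The degrees may diverge arbitrarily slowly, and the average mismatch need not vanish. At logarithmic degrees, we obtain the sharp threshold for exact recovery, given by a trimmed Chernoff–Hellinger divergence. When the mismatch is $n^{-\alpha}$, we show that the optimal constant is an explicit step function of $\alpha$.

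## 1 Introduction

A multilayer network records several relations among the same $n$ nodes through adjacency matrices $A^{(1)},\dots,A^{(L)}$. Each layer has its own membership vector $\pi^{(s)}\in[K]^n$, and we wish to estimate $\pi^{(l)}$ for one target layer $l$. A community with almost no edges in the target must be recovered from the other layers, where some of its nodes carry different labels.

Shen and Wang (2026) formulated this problem and proposed a spectral method based on their MARC covariates. Their weak consistency theorem gives a misclustering rate of at most $C\{\bar q_l+(\log n)^{-2}\}$, provided that every community is well connected in some auxiliary layer. Their strong consistency theorem also requires positive definite block matrices, a core of prescribed degrees inside each extremely sparse community, and sufficiently small nodewise mismatch. The constants are unspecified and no lower bound is given.

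Our starting point is that a layer reveals one symbol about each node: its community if that community is well connected, and a blank otherwise. Each community thus has a *signature*, a word with one symbol per layer, and mismatch alters some symbols of some nodes. We estimate the symbols and signatures and then decode each node. The optimal error depends on how cheaply a whole group of signatures can be made identical.

The closest optimality result is that of Chen, Liu and Ma (2022). They find minimax exponents for layer-specific recovery with two symmetric communities and independent random label flips, without degree correction or extremely sparse communities. Agterberg, Lubberts and Arroyo (2025) prove exponential rates with degree correction, assuming at least logarithmic degrees for every node in every layer. For one network with external covariates, Hu and Wang (2024) identify misspecified nodes in sparse communities as the unavoidable errors. Single-layer limits appear in Abbe and Sandon (2015) and Gao et al. (2018), and Arts (2026) gives an exact recovery condition for the Poisson degree-corrected model. None of these results gives the minimax risk in the present setting.

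Several of our tools have earlier sources. Leave-one-out refinement follows Gao et al. (2017), and the Chernoff–Hellinger divergence is due to Abbe and Sandon (2015). Linear programs over groups of confusable classes, and randomized rules that solve them, occur in adversarial classification (Fathony et al., 2018; García Trillos, Jacobs and Kim, 2023; Dai et al., 2023). The loss of $2m$ sources to $m$ corruptions is familiar from testing with Byzantine sensors (Ren, Yan and Mo, 2018).

Our contributions are as follows.

- First, we improve the weak consistency bound under weaker assumptions. The constant becomes explicit, and $(\log n)^{-2}$ becomes $n^{-c}$ (Theorem 2).
- Second, we prove that the new constant is exact, and we characterize when consistency is possible (Theorem 3).
- Third, we find the sharp exact recovery threshold, with no core structure or positive definiteness (Theorem 4).
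- Finally, we determine the optimal constant and remainder when the mismatch is polynomially small (Theorem 5).

These guarantees concern a new estimator, not MARC. All proofs are in the supplementary materials.

## 2 Covariate construction and signature-based community detection

### 2.1 Heterogeneous multilayer networks

In layer $s$, edges between distinct nodes are independent, with probabilities
$$A^{(s)*}_{ij}=\theta_i^{(s)}\theta_j^{(s)}B^{(s)}_{\pi^{(s)}(i)\pi^{(s)}(j)},\qquad \theta_i^{(s)}=\gamma_i^{(s)}\sqrt{d/n}.$$
Two known sequences set the scales. The first is $d\to\infty$ with $d\le\log n$, and the second is $\varepsilon\to0$ with $\varepsilon\ge d^{-1/4}$.

Each community of layer $s$ is either *visible*, with $\gamma_i^{(s)}\in[c_\theta,C_\theta]$ for all its nodes, or *hidden*, with $\gamma_i^{(s)}\in[0,\varepsilon]$ for all its nodes. Here $c_\theta,C_\theta$ are positive constants. Write $\mathcal K_D^{(s)}$ and $\mathcal K_S^{(s)}$ for the two sets of communities, and $\mathcal I_k^{(s)}$ for the nodes of community $k$. The relatively sparse and extremely sparse communities of Shen and Wang are covered by $d=\log n$ and $\varepsilon=1/\log\log n$.

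The loss is
$$\ell(\hat\pi,\pi)=\min_{\kappa\in\mathfrak S_K}n^{-1}|\{i:\kappa(\hat\pi(i))\ne\pi(i)\}|,$$
and we abbreviate $\ell=\ell(\hat\pi^{(l)},\pi^{(l)})$. The mismatch of layer $s$ is $q_{ls}=\ell(\pi^{(s)},\pi^{(l)})$. We name the communities of each layer so that the identity permutation attains this minimum. The estimator does not know this alignment. Put
$$Q=\sum_{s\ne l}q_{ls}=(L-1)\bar q_l.$$

The *coarse label* $z^{(s)}(i)$ equals $\pi^{(s)}(i)$ if that community is visible, and $0$ otherwise. The *signature* $g_k$ has entries $g_k^{(s)}=k$ if $k\in\mathcal K_D^{(s)}$, and $g_k^{(s)}=0$ otherwise. Layer $s$ *separates* $k$ and $k'$ if $g_k^{(s)}\ne g_{k'}^{(s)}$.

### 2.2 Layerwise covariates

Set $\eta=\varepsilon^{1/4}$ and $\delta=\{\log(1/\varepsilon)\}^{-1/2}$. The following *pilot* clusters an adjacency matrix $M$.

- Delete all edges at nodes of degree above $d^{3/2}$, giving $M'$.
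- Let $Y_i$ be row $i$ of the best rank-$K$ approximation of $M'$, multiplied by $\sqrt n/d$. Keep the nodes with $\|Y_i\|>\eta$ and normalize their rows.
- Call a kept node *central* if at least $\eta n$ kept nodes lie within distance $\eta$ of it. Join central nodes at distance at most $3\eta$.
- The connected components are the clusters. All other nodes get label $0$.

**Algorithm 1 (Covariates).** Do the following in each layer, with the superscript omitted.

1. Apply the pilot to $A$, obtaining labels $\tilde z$ and clusters $\hat{\mathcal I}_k$. Define vectors $\hat\mu_k$ by $\hat\mu_{kj}=\mathbf 1_{\hat{\mathcal I}_k}^\top A'\mathbf 1_{\hat{\mathcal I}_j}/(d|\hat{\mathcal I}_k|)$, and set $\hat\mu_0=0$.
2. For each $i$, rerun the pilot without the edges at $i$. Name each new cluster after the $\hat{\mathcal I}_j$ it overlaps most. Let $x_{ij}$ be the number of neighbours of $i$ in the new cluster $j$, divided by $d$.
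3. Set $\hat z(i)=0$ if $\|x_i\|_1\le\delta$. Otherwise let $\hat z(i)$ be the nonzero label $k$ minimizing the angle between the entrywise square roots $\sqrt{x_i}$ and $\sqrt{\hat\mu_k}$.

Ties and undefined steps, here and below, are resolved arbitrarily.

### 2.3 Layer-specific community detection using signatures

Call $G\subseteq\mathcal K_S^{(l)}$ a *group* if $|G|\ge2$. The number of symbols that must be changed to make its signatures agree in layer $s$ is
$$\nu_s(G)=|\{g_k^{(s)}:k\in G\}|-1=\min\{|G\cap\mathcal K_D^{(s)}|,\ |G|-1\}.\tag{1}$$
For weights $w=(w_s)_{s\ne l}\ge0$, define the *strength*
$$\sigma(w)=\min_G\frac{\sum_{s\ne l}w_s\nu_s(G)}{|G|-1},\tag{2}$$
with $\sigma(w)=\infty$ if there is no group. It depends only on the signatures.

For nonnegative vectors let
$$H(x,u)=\sum_j\{x_j\log(x_j/u_j)-x_j+u_j\},$$
where a term equals $u_j$ if $x_j=0$, and $\infty$ if $x_j>0=u_j$. A *budget* $m=(m_D,m_S)$ is a pair of nonnegative integers. We write $m_k=m_D$ if $g_k^{(l)}\ne0$ and $m_k=m_S$ otherwise.

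**Algorithm 2 (Community detection).** The input is $w$ and, optionally, a budget $m$ and a threshold $r$.

1. *Signatures.* Using layer $l$ and the layers with $w_s>0$, let $\hat g_1,\dots,\hat g_K$ be the $K$ most frequent values of $(\tilde z^{(s)}(i))_s$. Compute $\sigma(w)$ and $m_k$ from them.
2. *Screen (optional, with all $w_s>0$).* Compute
$$S_k(i)=\min_y\sum_{s=1}^L\ \min_{\gamma\in[c_\theta,C_\theta]}H\big(x_i^{(s)},\ \gamma\hat\mu^{(s)}_{y_s}+\eta\mathbf 1\big).$$
Here $y$ ranges over the words that agree with $\hat g_k$ in layer $l$ and differ from it in at most $m_k$ layers. If $\min_kS_k(i)\le r$, assign $i$ to a minimizer.
3. *Vote, for the remaining nodes.* If $\hat z^{(l)}(i)\ne0$, output the $k$ with $\hat g_k^{(l)}=\hat z^{(l)}(i)$. Otherwise, for each $k$ with $\hat g_k^{(l)}=0$, compute
$$\Delta_k(i)=\sum_{s\ne l}w_sI\{\hat z^{(s)}(i)\ne\hat g_k^{(s)}\}.$$
Independently across nodes, output $k$ with probability $\{1-\Delta_k(i)/\sigma(w)\}_+$, giving any leftover probability to a minimizer of $\Delta_k(i)$.

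Lemma 1 shows that the vote is well defined. Both algorithms run in polynomial time. With $w=\mathbf 1$ and no screen, they need only $K$, $d$ and $\varepsilon$.

## 3 Theoretical Analysis

### 3.1 Assumptions and cross-layer separation

**Assumption 1.** Given the memberships, the layers are independent.

**Assumption 2.** The integers $K,L\ge2$ and the nonnegative symmetric matrices $B^{(s)}$ are fixed. Every community of every layer has at least $\rho n$ nodes, for a constant $\rho>0$. The rows of the restriction of $B^{(s)}$ to $\mathcal K_D^{(s)}\times\mathcal K_D^{(s)}$ are nonzero and pairwise nonproportional.

**Assumption 3.** At most one community is hidden in all layers.

These assumptions are in force throughout. Results hold for large $n$, uniformly over the memberships and degree parameters.

Shen and Wang require the visible blocks to have full rank and the target to have a visible community. They also require *complementarity*: each community is visible in at least $c_l(L-1)$ auxiliary layers, with $c_l>0$. Their conditions imply ours.

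By (1), Assumption 3 gives $\sigma(\mathbf 1)\ge1$. Since $\nu_s(G)/(|G|-1)\ge|G\cap\mathcal K_D^{(s)}|/|G|$, complementarity gives
$$\sigma(\mathbf 1)\ge c_l(L-1).\tag{3}$$

### 3.2 Theoretical guarantees for the covariates

**Theorem 1 (Accuracy of coarse labels).** There is $c_1>0$, depending only on $\rho$, the block matrices and $C_\theta/c_\theta$, with the following property. After a renaming of the nonzero labels in each layer that is common to all nodes, every node $i$ satisfies
$$P\{\hat z^{(s)}(i)\ne z^{(s)}(i)\text{ for some }s\}\le e^{-c_1c_\theta^2d}.$$

No condition on mismatch is needed here, because each layer is processed separately.

### 3.3 Weak consistency and the exact minimax risk

The vote rests on the following property of the strength.

**Lemma 1 (Signature geometry).** Suppose $\sigma(w)>0$. For any word $y$, let $\Delta_k=\sum_{s\ne l}w_sI\{y_s\ne g_k^{(s)}\}$. Then
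$$\sum_{k\in\mathcal K_S^{(l)}}\{1-\Delta_k/\sigma(w)\}_+\le1.$$

Only mismatches that change the symbol of a hidden target node enter our bound. Let $\tilde q_s\le q_{ls}$ be the fraction of nodes $i$ with $z^{(l)}(i)=0$ and $z^{(s)}(i)\ne g^{(s)}_{\pi^{(l)}(i)}$.

**Theorem 2 (Weak consistency).** Suppose $\sigma(w)>0$ and $\sum_{s:w_s>0}q_{ls}\le\rho/3$. There is a constant $c>0$ such that Algorithm 2 without the screen satisfies
$$E\ell\le\frac{\sum_{s\ne l}w_s\tilde q_s}{\sigma(w)}+e^{-cd}.$$
The same bound holds for $\ell$ itself with probability $1-o(1)$.

Under the assumptions of Shen and Wang, take $w=\mathbf 1$. If $Q\le\rho/3$, then (3) gives
$$\ell\le\bar q_l/c_l+n^{-c}\quad\text{with probability }1-o(1).$$
If $Q>\rho/3$, then $\ell\le3Q/\rho$ trivially. Thus Theorem 2 sharpens their Theorem 2 throughout its range.

We next show that the constant cannot be improved. Fix the block matrices, the sets $\mathcal K_D^{(s)}$ and all constants, with $\rho<1/K$. For $b=(b_s)_{s\ne l}\ge0$, let $R_n(b)=\inf\sup E\ell$. The infimum is over all estimators, and the supremum is over the models with $q_{ls}\le b_s$ for all $s\ne l$. Define
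$$\Lambda(b)=\max\Big\{\sum_G(|G|-1)p_G:\ p\ge0,\ \ \sum_G\nu_s(G)p_G\le b_s\text{ for all }s\ne l\Big\},\tag{4}$$
and put $c_0=\min\{\rho/(3L),\,(1/K-\rho)/3\}$.

**Theorem 3 (Exact minimax risk).** There is a constant $c>0$ such that the following hold.

1. If $\Lambda(b)\le c_0$, then $|R_n(b)-\Lambda(b)|\le e^{-cd}$. Algorithm 2 attains this risk when $w$ solves the dual of (4).
2. Over the models with $Q\le Q_n$, where $Q_n\le c_0$, the minimax risk is within $e^{-cd}$ of $Q_n/\sigma(\mathbf 1)$. Algorithm 2 attains it with $w=\mathbf 1$.
3. If Assumption 3 fails, then $R_n(0)\ge c_0-o(1)$.

Pairwise comparisons do not determine the constant. Suppose three communities are hidden in the target, and each of three auxiliary layers shows exactly one of them, a different one in each. Every pair is separated twice, yet the triple gives $\sigma(\mathbf 1)=3/2$. The minimax risk is therefore $2Q_n/3$, not $Q_n/2$.

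Pairs do determine the order. Let $b_*$ be the maximum, over pairs of hidden target communities, of the smallest $b_s$ among the layers separating the pair. Using one pair in (4) gives $\Lambda(b)\ge b_*$. Every feasible $p_G$ is at most $b_*$, so $\Lambda(b)\le K2^Kb_*$. As $R_n$ is monotone and $\Lambda$ is homogeneous, **uniform weak consistency is possible if and only if $b_*\to0$**. Each pair needs one reliable separating layer, and the remaining layers may be arbitrarily mismatched.

### 3.4 Strong consistency without cores

From now on $d=\log n$. Let $\zeta(i)$ be the fraction of auxiliary layers with $\pi^{(s)}(i)\ne\pi^{(l)}(i)$. Let $L_*$ be the smallest number of layers separating two hidden target communities, with $L_*=\infty$ if there is no such pair.

**Corollary 1.** Suppose $c_1c_\theta^2>1$, $Q\le\rho/3$, and $(L-1)\zeta(i)<L_*/2$ for every hidden target node. Run Algorithm 2 with $w=\mathbf 1$ and no screen, replacing the random draw by a minimizer of $\Delta_k(i)$. Then $P(\ell=0)\to1$.

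Since $L_*\ge\sigma(\mathbf 1)$, under complementarity it suffices that $\zeta(i)<c_l/2$. This removes both structural assumptions from Theorem 3 of Shen and Wang, and makes its mismatch conditions explicit.

For the sharp threshold we fix the community proportions and use the usual normalization of degree parameters. Take $c_\theta\le1\le C_\theta$ and probability vectors $f^{(s)}$ with entries above $\rho$. Let $\mathcal P_f$ consist of the models with $Q\le\rho/3$ in which

- each $|\mathcal I_k^{(s)}|/n$ is within $\varepsilon$ of $f_k^{(s)}$;
- the average of $\gamma_i^{(s)}$ over each visible community is within $\varepsilon$ of $1$.

Put $\mu_k^{(s)}=(B_{kj}^{(s)}f_j^{(s)})_{j\in\mathcal K_D^{(s)}}$ for visible $k$, and $\mu_k^{(s)}=0$ for hidden $k$. For a set $T$ of auxiliary layers, define
$$\mathcal M_k(T)=\prod_{s\in[L]\setminus T}\{\gamma\mu_k^{(s)}:\gamma\in[c_\theta,C_\theta]\}.$$
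The Chernoff–Hellinger divergence and its trimmed version are
$$\mathrm{CH}(u,v)=\sup_{0<t<1}\sum_j\{tu_j+(1-t)v_j-u_j^tv_j^{1-t}\},$$
$$D(m)=\min_{k\ne k'}\ \min_{|T|\le m_k+m_{k'}}\ \min_{u\in\mathcal M_k(T),\,v\in\mathcal M_{k'}(T)}\mathrm{CH}(u,v).\tag{5}$$
Node $i$ is *within budget* if $(L-1)\zeta(i)\le m_{\pi^{(l)}(i)}$.

**Theorem 4 (Sharp threshold for strong consistency).**

1. Run Algorithm 2 with $w=\mathbf 1$, budget $m$ and $r=\infty$. Uniformly over $\mathcal P_f$,
$$E\ell\le n^{-1}|\{i:i\text{ is not within budget}\}|+n^{-D(m)+o(1)}.$$
If all nodes are within budget and $D(m)>1$, then $P(\ell=0)\to1$.
2. Suppose $f^{(s)}$ does not depend on $s$. Over the models in $\mathcal P_f$ with all nodes within budget, the minimax risk is $n^{-D(m)+o(1)}$. If $D(m)<1$, then $\inf\sup P(\ell>0)\to1$.

The choice $m_D=L-1$ leaves visible target nodes unrestricted, as in Shen and Wang. If $2m_S\ge L_*$, then $D(m)=0$ whatever the signal strength. Hence the bound $L_*/2$ in Corollary 1 cannot be relaxed.

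### 3.5 The optimal constant for small mismatch

When $Q$ is polynomially small, mismatched nodes can hide among the random fluctuations of matched nodes, and the optimal constant changes. Write $D_0=D(0,0)$ and define
$$\tau(r)=\min\{|T|:\ H(u,v)\le r\text{ for some }k\ne k',\ u\in\mathcal M_{k'}(T),\ v\in\mathcal M_k(T)\},$$
$$\lambda(r)=\max\{1/\sigma(\mathbf 1),\ 1/\tau(r)\},$$
with $\min\emptyset=\infty$. Because $H\ge\mathrm{CH}$ (Lemma 2 with $x=u$), we have $\tau(r)\ge1$ for $r<D_0$. On that range $\lambda$ is a nondecreasing step function bounded by $1$.

**Theorem 5 (Optimal constant and remainder).**

1. Fix $0<r<D_0$. Run Algorithm 2 with $w=\mathbf 1$, $m=(0,0)$ and threshold $r$. Uniformly over $\mathcal P_f$,
$$E\ell\le\{\lambda(r)+o(1)\}Q+n^{-r+o(1)}.$$
2. Suppose $f^{(s)}$ does not depend on $s$, and let $Q_n=n^{-\alpha+o(1)}$ with $\alpha>0$. The minimax risk over the models in $\mathcal P_f$ with $Q\le Q_n$ is
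$$\begin{cases}\{\lambda(\alpha)+o(1)\}Q_n,&\alpha<\min(1,D_0)\text{ and }\lambda\text{ is continuous at }\alpha,\\ n^{-D_0+o(1)},&\alpha>\min(1,D_0).\end{cases}$$

For example, let two equal communities be hidden in the target and visible elsewhere. Take $c_\theta=C_\theta=1$, and let every auxiliary block matrix have diagonal $a$ and off-diagonal $a'$, with $a>a'>0$. Then
$$D(m)=\tfrac12(L-1-2m_S)_+(\sqrt a-\sqrt{a'})^2,\qquad \lambda(\alpha)=\frac1{L-1-\lfloor\alpha/J\rfloor},$$
where $J=\frac12(a-a')\log(a/a')$.

We do not settle the boundary $D(m)=1$, the boundary $\alpha=\min(1,D_0)$, or the jump points of $\lambda$. If $\lambda(\alpha)=0$, which requires at most one hidden target community, Theorem 5 gives only $o(Q_n)$. Our lower bounds are worst-case over the degrees of hidden nodes, and a smaller risk may be possible if those degrees are known to grow.

## Supplementary Materials

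Constants $C,c$ may change from line to line.

### S1 Preliminary lemmas

**Lemma 2.** The functions $H$ and $\mathrm{CH}$ are lower semicontinuous, and $H(x,u)\ge\|\sqrt x-\sqrt u\|^2$. Moreover,
$$\max\{H(x,u),H(x,v)\}\ge\mathrm{CH}(u,v),$$
with equality for some $x$ that vanishes wherever $u_jv_j=0$.

*Proof.* Semicontinuity follows from the definitions. For $t\in[0,1]$, let $x(t)_j=u_j^tv_j^{1-t}$ if $u_jv_j>0$, and $x(t)_j=0$ otherwise. Put
$$h(t)=\sum_j\{tu_j+(1-t)v_j-x(t)_j\}.$$
This function is smooth on $[0,1]$ and has maximum $\mathrm{CH}(u,v)$. For $0<t<1$,
$$tH(x,u)+(1-t)H(x,v)=h(t)+H(x,x(t))\ge h(t).$$
This gives the second inequality. Taking $v=x$ and $t=1/2$ gives the first.

Finally, $H(x(t),u)=h(t)+(1-t)h'(t)$ and $H(x(t),v)=h(t)-th'(t)$. At a maximizer of $h$ on $[0,1]$, both are at most $h(t)$. ∎

We use the following theorem of Le, Levina and Vershynin (2017). Let $M$ be the adjacency matrix of a graph with independent edges, and put $\bar d=n\max_{ij}EM_{ij}$. For $R\ge1$, the following holds with probability at least $1-n^{-R}$. If the edges at any set of at most $10n/\bar d$ nodes are deleted, and the resulting graph $M'$ has maximum degree $d'$, then
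$$\|M'-EM\|\le CR^{3/2}(\sqrt{\bar d}+\sqrt{d'}).$$

Within a layer, write $\omega_j=n^{-1}\sum_{i\in\mathcal I_j}\gamma_i$, and let $\bar\gamma_k$ be the average of $\gamma_i$ over $\mathcal I_k$.

**Lemma 3.** Fix $R>0$. There are events $\mathcal E_i$, determined by the edges not at $i$, and an event $\mathcal E\subseteq\bigcap_i\mathcal E_i$ with $P(\mathcal E^c)\le e^{-Rd}$, such that the following hold in every layer.

- On $\mathcal E_i$, the pilot run without $i$ has one cluster for each visible community, and gets at most $C\varepsilon n$ coarse labels wrong.
- On $\mathcal E$, the same is true of the full run, and $\hat\mu_{kj}=\bar\gamma_kB_{kj}\omega_j+O(\varepsilon)$.

*Proof.* Let $P^*$ be $A^*$ with the rows and columns of hidden nodes set to zero. It has rank at most $K$. Let $M$ be $A$, with or without the edges at one node. Comparing entries gives
$$\|EM-P^*\|_F\le C\varepsilon d+Cd/\sqrt n\le C\varepsilon d.$$

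Expected degrees are $O(d)$, so a given degree in $A$ exceeds $d^{3/2}$ with probability at most $e^{-d^{3/2}}$. By Markov's inequality, at most $10n/\bar d$ nodes are trimmed, except with probability $Cde^{-d^{3/2}}$. This covers all runs at once, since removing edges lowers degrees.

Apply the cited theorem with exponent $R+2$ to all $(n+1)L$ runs. Since $d^{3/4}\le\varepsilon d$ and $d\le\log n$, with probability at least $1-e^{-Rd}$ every run satisfies
$$\|M'-P^*\|\le C\varepsilon d.\tag{6}$$
Let $\mathcal E$ be this event. Let $\mathcal E_i$ be the event that (6) holds for the runs without $i$.

Under (6), the rank-$K$ approximation of $M'$ is within $2C\varepsilon d$ of $P^*$ in operator norm, and the difference has rank at most $2K$. With $Y_i^*$ denoting row $i$ of $\sqrt nP^*/d$, we get
$$\sum_i\|Y_i-Y_i^*\|^2\le C\varepsilon^2n.$$
So all but $C\varepsilon n$ nodes are *good*, meaning $\|Y_i-Y_i^*\|\le\eta^2$.

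Hidden nodes have $Y_i^*=0$, so good hidden nodes are not kept. For a node of visible community $k$, the norm of $Y_i^*$ is bounded below and its direction depends only on $k$. The angles between these directions are those between the vectors $(B_{kj}\sqrt{e_j})_{j\in\mathcal K_D}$, where
$$e_j=n^{-1}\sum_{i\in\mathcal I_j}\gamma_i^2\in[\rho c_\theta^2,C_\theta^2].$$
By Assumption 2 and compactness, these angles are bounded below.

The normalized row of a good visible node is within $C\eta^2$ of its direction, so that node is central. Since $C\varepsilon<\eta$, every central node is within $\eta$ of a good kept node, and hence within $\eta+C\eta^2$ of a direction. Central nodes are therefore joined exactly when they are near the same direction. This proves the claims about the clusters.

By (6), replacing $A'$ by $P^*$ changes $\hat\mu_{kj}$ by $O(\varepsilon)$. Replacing the clusters by the communities changes it by a further $O(\varepsilon)$. ∎

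On $\mathcal E_i$, index the clusters of the run without $i$ by the true communities, and define $x_i$ accordingly. On $\mathcal E$ this agrees with Algorithm 1, once the clusters of the full run are named by the true communities. Let $\bar x_i$ be the conditional mean of $x_i$ given all edges not at $i$. On $\mathcal E_i$,
$$\bar x_{ij}=\begin{cases}\gamma_iB_{kj}\omega_j+O(\varepsilon),&i\text{ in a visible community }k,\\O(\varepsilon),&i\text{ hidden}.\end{cases}\tag{7}$$
Put $Z_i=\sum_sH(x_i^{(s)},\bar x_i^{(s)})$.

**Lemma 4.** For every $z\ge0$, $\;P(\{Z_i\ge z\}\cap\mathcal E_i)\le(2d)^{KL}e^{-(d-1)z}$.

*Proof.* Condition on the edges not at $i$. The at most $KL$ counts $d\,x_{ij}^{(s)}$ are independent, and each is a sum of independent Bernoulli variables. The two Chernoff bounds show that $X=d\,H(x_{ij}^{(s)},\bar x_{ij}^{(s)})$ satisfies $P(X\ge t)\le2e^{-t}$. Integrating gives $Ee^{(1-1/d)X}\le2d$. Multiply these bounds and apply Markov's inequality. ∎

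**Lemma 5.** Suppose the labels on $V=[n]\setminus W$ are fixed and known, and each community has at least $|W|$ nodes in $V$. Let $\tilde\pi$ be a relabelling of $\hat\pi$ with the fewest errors on $V$. Then
$$n\,\ell(\hat\pi,\pi)\ge|\{i\in W:\tilde\pi(i)\ne\pi(i)\}|.$$

*Proof.* We may assume $\hat\pi=\tilde\pi$. For a permutation $\kappa\ne\mathrm{id}$, the vectors $\pi$ and $\kappa\circ\pi$ differ on at least $2|W|$ nodes of $V$. So $\tilde\pi$ disagrees with one of them on at least $|W|$ nodes of $V$. By the choice of $\tilde\pi$, it disagrees with $\kappa\circ\pi$ on at least that many. For $\kappa=\mathrm{id}$ the claim is immediate. ∎

### S2 Proof of Theorem 1

Let $b_0>0$ be the smallest row sum of a visible block. The ratios $\omega_j/C_\theta$ lie in $[\rho c_\theta/C_\theta,1]$. By compactness, the vectors $(\sqrt{B_{kj}\omega_j})_j$ of distinct visible communities make angles of at least some $\phi\in(0,\pi/2]$. Put $z_0=b_0\rho c_\theta^2\sin^2(\phi/3)$. We show that all coarse labels of $i$ are correct on $\mathcal E\cap\{Z_i\le z_0\}$.

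Suppose $i$ is in a visible community $k$, and let $u=(\gamma_iB_{kj}\omega_j)_j$. Then $\|u\|_1\ge b_0\rho c_\theta^2$. Lemma 2 and (7) give
$$\|\sqrt{x_i}-\sqrt u\|\le\|\sqrt u\|\sin(\phi/3)+o(1).$$
Hence $\|x_i\|_1>\delta$. The angle from $\sqrt{x_i}$ to $\sqrt{\hat\mu_k}$ is at most $\phi/3+o(1)$, and its angle to any other $\sqrt{\hat\mu_{k'}}$ is at least $2\phi/3-o(1)$.

Suppose $i$ is hidden. If $\|x_i\|_1>\delta$, the log-sum inequality and (7) give
$$Z_i\ge\delta\log\{\delta/(C\varepsilon)\}\to\infty,$$
a contradiction. Lemmas 3 and 4 now prove the theorem with $c_1c_\theta^2=z_0/2$. ∎

### S3 Proofs of Lemma 1, Theorem 2 and Corollary 1

*Lemma 1.* Let $G=\{k\in\mathcal K_S^{(l)}:\Delta_k<\sigma(w)\}$. The claim is clear if $|G|\le1$. Otherwise, in layer $s$ the symbol $y_s$ differs from at least $\nu_s(G)$ of the entries $g_k^{(s)}$, $k\in G$. Thus $\sum_{k\in G}\Delta_k\ge\sigma(w)(|G|-1)$, which is the claim. ∎

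*Theorem 2.* The signatures are distinct on the layers used. Indeed, layer $l$ separates every pair that has a visible member, and $\sigma(w)>0$ handles the other pairs.

At most $\rho n/3$ nodes are mismatched in these layers. On $\mathcal E$, each signature therefore occurs at least $(2\rho/3-C\varepsilon)n$ times among the pilot labels. Any other word occurs at most $(\rho/3+C\varepsilon)n$ times. So Step 1 finds the true signatures.

On $\mathcal E$, consider a node whose estimated coarse labels are all correct. If it is visible in the target, it is classified correctly. If it is hidden with label $k$, the vote errs with probability at most $\Delta_k(i)/\sigma(w)$. Over such nodes, these probabilities sum to at most $n\sum_sw_s\tilde q_s/\sigma(w)$. Adding the bounds of Theorem 1 and Lemma 3 proves the statement in expectation.

By Markov's inequality, with probability $1-o(1)$ at most a fraction $e^{-c_1c_\theta^2d/2}$ of the nodes have an incorrect coarse label. Given the data, the draws are independent. By Chebyshev's inequality, their error fraction exceeds its mean by at most $n^{-1/3}\le e^{-d/3}$ with probability $1-o(1)$. ∎

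*Corollary 1.* By Theorem 1 and a union bound, all coarse labels are correct with probability $1-o(1)$. The signatures are correct on $\mathcal E$. The word of a hidden target node is at Hamming distance less than $L_*/2$ from its own signature. It is therefore at distance more than $L_*/2$ from the signature of every other hidden target community. ∎

### S4 Proof of Theorem 3

*Upper bounds.* The program (4) is bounded by Assumption 3. Let $p$ and $w$ be optimal for it and for its dual,
$$\min\Big\{\sum_sw_sb_s:\ w\ge0,\ \ \sum_sw_s\nu_s(G)\ge|G|-1\text{ for all }G\Big\}.$$
If there is no group, take $w=0$. Then $\sigma(w)\ge1$ and $\sum_sw_sb_s=\Lambda(b)$. If $w_s>0$, complementary slackness gives
$$b_s=\sum_G\nu_s(G)p_G\le\Lambda(b)\le\rho/(3L).$$
Thus Theorem 2 applies and proves the upper bound in part 1. For part 2, apply Theorem 2 with $w=\mathbf 1$.

*Lower bounds.* Take any $p\ge0$ whose value $\Lambda_p=\sum_G(|G|-1)p_G$ is at most $c_0$. Start with the same balanced partition in every layer. Give all visible nodes one common value of $\gamma$, and give all hidden nodes $\gamma=0$.

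For each $G$, select $\lfloor np_G\rfloor$ *cells*, each containing one node from each community of $G$. Take all cells disjoint, and let $W$ be their union. Then $|W|\le2c_0n\le\rho n$, and each community keeps at least $\rho n$ nodes outside $W$.

Permute the target labels uniformly at random within each cell. In an auxiliary layer $s$, label a cell of $G$ as follows.

- If some member of $G$ is hidden in layer $s$, fix one such $k_0$. Nodes whose target label is hidden in layer $s$ keep that label, and the others receive $k_0$. All have $\gamma=0$.
- Otherwise, all nodes of the cell receive one fixed label $k_0\in G$ and the common value of $\gamma$.

Each cell creates exactly $\nu_s(G)$ mismatches in layer $s$. The identity remains the optimal alignment, since it makes at most $c_0n$ errors and any other permutation makes at least $2\rho n$. Hence $q_{ls}\le\sum_G\nu_s(G)p_G$.

The law of the data does not depend on the random permutations. Any estimator $\tilde\pi$ therefore makes $|G|-1$ errors per cell on average. By Lemma 5, the Bayes risk is at least $\Lambda_p-K2^K/n$.

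For part 1, take $p$ optimal in (4). For part 2, take a group $G$ attaining $\sigma(\mathbf 1)$ and set $p_G=Q_n/\sum_s\nu_s(G)$. For part 3, take a pair $G$ hidden in all layers, for which every $\nu_s(G)$ is zero, and set $p_G=c_0$. ∎

### S5 Proof of Theorem 4

*Part 1.* Take $R>D(m)+1$ and work on $\mathcal E$, where the signatures are correct. In $\mathcal P_f$, Lemma 3 and (7) give $\hat\mu_k=\mu_k+O(\varepsilon)$ for visible $k$, and $\bar x_i=\gamma_i\mu_{\pi(i)}+O(\varepsilon)$, in every layer. So, coordinatewise,
$$\bar x_i\le\gamma\hat\mu_{z(i)}+\eta\mathbf 1\le\bar x_i+2\eta\mathbf 1,$$
with $\gamma=\gamma_i$ for a visible node and any $\gamma$ for a hidden one. If $u'\ge u$, then $H(x,u')\le H(x,u)+\|u'-u\|_1$. Choosing $y=(z^{(s)}(i))_s$ in the screen shows that a node within budget, with target label $k$, satisfies
$$S_k(i)\le Z_i+2KL\eta.\tag{8}$$

Now take any $k\ne k'$, and words $y,y'$ attaining $S_k(i)$ and $S_{k'}(i)$. Let $T$ be the set of layers in which $y$ differs from $g_k$ or $y'$ differs from $g_{k'}$. Then $l\notin T$ and $|T|\le m_k+m_{k'}$.

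Outside $T$, the two fitted mean vectors are within $O(\eta)$ of $\mathcal M_k(T)$ and $\mathcal M_{k'}(T)$. Discard the nonnegative terms with $s\in T$ and apply Lemma 2. Lower semicontinuity of $\mathrm{CH}$ and compactness give, uniformly,
$$\max\{S_k(i),S_{k'}(i)\}\ge D(m)-o(1).\tag{9}$$

By (8) and (9), an error at a node within budget forces $Z_i\ge D(m)-o(1)$. By Lemmas 3 and 4, an error has probability at most $n^{-D(m)+o(1)}$. Summing over nodes proves both claims.

*Part 2: construction.* The upper bound is part 1. For the lower bound, define the *baseline* model to use one partition with proportions $f+O(1/n)$ in all layers. It has $\gamma=1$ for visible nodes and $\gamma=0$ for hidden nodes.

Fix $\beta\in(0,1)$ and a set $W$ of $N=\lfloor n^{1-\beta}\rfloor$ nodes, and let $V=[n]\setminus W$. Since $N=o(\varepsilon n)$, any admissible change of labels and degree parameters on $W$ keeps the model in $\mathcal P_f$.

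Let $k,k',T,u,v$ attain $D=D(m)$. Partition $T$ into $T_1,T_2$ with $|T_1|\le m_k$ and $|T_2|\le m_{k'}$. Define two types of node.

- Type I has label $k'$ on $T_1$ and label $k$ elsewhere.
- Type II has label $k$ on $T_2$ and label $k'$ elsewhere.

Both types are within budget. On $T$ they have the same labels, and we give them the baseline degree parameters. Outside $T$, choose their degree parameters to realize $u$ and $v$, with $\gamma=0$ for hidden labels. Extend $u,v$ to all layers by the common mean vectors on $T$. This leaves $\mathrm{CH}(u,v)=D$.

Give each node of $W$ type I with probability $p$, independently, and type II otherwise. Given the types of the other nodes, let $P_{\rm I},P_{\rm II}$ be the two laws of the edges at $i\in W$. The law of the remaining edges does not depend on the type of $i$. Hence any estimator errs at $i$ with conditional probability at least
$$\sum_e\min\{pP_{\rm I}(e),\ (1-p)P_{\rm II}(e)\},\tag{10}$$
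where $e$ ranges over the edge configurations at $i$.

*The risk.* Take $p=1/2$, and let $x$ give equality in Lemma 2. Define two events.

- $E_i$: for every layer $s$ and visible $j$, node $i$ has exactly $\lfloor x_j^{(s)}\log n\rfloor$ neighbours in $V\cap\mathcal I_j^{(s)}$.
- $F_i$: node $i$ has no neighbour in $W$ in any layer.

The counts in $E_i$ are independent binomials. Their means are $(1+o(1))u_j^{(s)}\log n$ under type I and $(1+o(1))v_j^{(s)}\log n$ under type II. Stirling's formula gives
$$P_{\rm I}(E_i)=n^{-H(x,u)+o(1)},\qquad P_{\rm II}(E_i)=n^{-H(x,v)+o(1)}.$$
Both are at least $n^{-D-o(1)}$. Under either type, $F_i$ is independent of $E_i$ and has probability $1-O(n^{-\beta}\log n)$.

Hidden nodes have no edges, and each law is constant on the remaining configurations in $E_i\cap F_i$. So (10) is at least $n^{-D-o(1)}$. By Lemma 5, the Bayes risk is at least $n^{-D-\beta-o(1)}$, and $\beta$ is arbitrary.

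*Exact recovery.* If $D<1$, take $\beta<1-D$. Let $U$ be the set of $i\in W$ for which $E_i\cap F_i$ holds. This set is determined by the data.

By the law of large numbers and Markov's inequality, with probability $1-o(1)$ at least $N/4$ nodes of each type satisfy $F_i$. Given the types and the edges inside $W$, the events $E_i$ are independent. Since $Nn^{-D-o(1)}\to\infty$, the number of nodes of each type in $U$ tends to infinity in probability.

Nodes of $U$ have identical counts into $V$ and no edges into $W$. So the likelihood and the prior are both unchanged when the types in $U$ are permuted. Condition on the data, the types outside $U$, and the number $U_{\rm I}$ of type I nodes in $U$. The arrangement of types on $U$ is then uniform, and $\tilde\pi$ is correct on $U$ with probability at most $\binom{|U|}{U_{\rm I}}^{-1}$. This tends to zero in probability, and Lemma 5 completes the proof. ∎

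### S6 Proof of Theorem 5

*Part 1.* Take $R>r$ and work on $\mathcal E$. Consider a node with no mismatch and $Z_i\le r-2KL\eta$. By (8), its true label has score at most $r$. By (9) and $r<D_0$, every other label has score above $r$. By Lemma 4, nodes with no mismatch contribute at most $n^{-r+o(1)}$ to the risk.

Next consider a node with target label $k'$ that is mismatched on a nonempty set $T$ of layers. If $|T|\ge\tau(r)$, its error probability is trivially at most $|T|/\tau(r)$.

Suppose $|T|<\tau(r)$. Since $\eta d\gg\log d$, Lemma 4 gives $Z_i\le\eta$ with probability $1-o(1)$. In that case its coarse labels are correct, by Section S2. By Lemma 2, its counts outside $T$ are also within $o(1)$ of $\mathcal M_{k'}(T)$.

For every $k\ne k'$, the definition of $\tau$ gives $H>r$ on the compact set $\mathcal M_{k'}(T)\times\mathcal M_k(T)$. By lower semicontinuity, this persists on a neighbourhood of that set, so $S_k(i)>r$. The screen therefore cannot assign a wrong label. If the node reaches the vote, it is misclassified with probability at most $|T|/\sigma(\mathbf 1)$.

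In both cases the error probability is at most $\{\lambda(r)+o(1)\}|T|$. The sizes $|T|$ sum to $nQ$ over all nodes, which proves part 1.

*Part 2, large $\alpha$.* Let $\alpha>\min(1,D_0)$. Then either $nQ_n<1$, so that no node is mismatched, or $Q_n=o(n^{-D_0})$. Both bounds follow from Theorem 4 with $m=(0,0)$.

*Part 2, small $\alpha$.* Let $\alpha<\min(1,D_0)$ be a continuity point of $\lambda$. Choose $0<\alpha'<\alpha<r<D_0$ with $\lambda(\alpha')=\lambda(r)$. Part 1 gives the upper bound.

Apply the construction for part 2 in Section S4 to the baseline model of Section S5. It changes $O(nQ_n)=o(\varepsilon n)$ nodes, so it stays in $\mathcal P_f$. It gives the lower bound $Q_n/\sigma(\mathbf 1)-O(1/n)$, and $1/n=o(Q_n)$.

It remains to prove the lower bound $(1-o(1))Q_n/\tau$ when $\tau=\tau(\alpha')$ is finite. Let $k,k',T,u,v$ attain $\tau$, so that $|T|=\tau$ and $H(u,v)\le\alpha'$. Use the construction of Section S5 with $\beta<\alpha-\alpha'$ and the following types.

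- Type I has label $k$ on $T$ and label $k'$ elsewhere, with mean vector $u$ outside $T$.
- Type II has label $k$ in all layers, with mean vector $v$ outside $T$.

On $T$, both have the baseline degree parameters. Fix $\xi\in(0,1)$ and set
$$p=\frac{(1-\xi)nQ_n}{\tau N}=n^{\beta-\alpha+o(1)}.$$

Under $P_{\rm I}$, with probability $1-o(1)$, the event $F_i$ holds and the counts into $V$ outside $T$ equal $\{u+o(1)\}\log n$. On these configurations,
$$\log\frac{P_{\rm I}(e)}{P_{\rm II}(e)}=\{H(u,v)+o(1)\}\log n\le\{\alpha'+o(1)\}\log n.$$
Since $\beta-\alpha+\alpha'<0$, we have $pP_{\rm I}(e)\le(1-p)P_{\rm II}(e)$ there. So (10) is at least $(1-o(1))p$. By Lemma 5, the Bayes risk is at least $(1-o(1))(1-\xi)Q_n/\tau$.

The constraint $Q\le Q_n$ fails only if more than $nQ_n/\tau$ nodes have type I. By a Chernoff bound, this has prior probability at most $\exp(-c\xi^2nQ_n)$, which is $o(Q_n)$ because $\alpha<1$. Subtracting this probability and letting $\xi\downarrow0$ completes the proof. ∎

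## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

Agterberg, J., Lubberts, Z. and Arroyo, J. (2025). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. *J. Amer. Statist. Assoc.* arXiv:2212.05053.

Arts, L. (2026). A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

Chen, S., Liu, S. and Ma, Z. (2022). Global and individualized community detection in inhomogeneous multilayer networks. *Ann. Statist.* 50. arXiv:2012.00933.

Dai, S. et al. (2023). Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722.

Fathony, R. et al. (2018). Consistent robust adversarial prediction for general multiclass classification. arXiv:1812.07526.

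Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.* 46.

García Trillos, N., Jacobs, M. and Kim, J. (2023). The multimarginal optimal transport formulation of adversarial multiclass classification. *J. Mach. Learn. Res.* 24. arXiv:2204.12676.

Hu, Y. and Wang, W. (2024). Network-adjusted covariates for community detection. *Biometrika* 111. arXiv:2306.15616.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.

Ren, X., Yan, J. and Mo, Y. (2018). Binary hypothesis testing with Byzantine sensors: fundamental trade-off between security and efficiency. *IEEE Trans. Signal Process.* 66. arXiv:1707.09592.

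Shen, T. and Wang, W. (2026). From multilayer networks to covariates: Layer-specific community detection. arXiv:2603.22838.
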